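# A Short Proof of Consistency for the kNN Estimator of Information Energy

Claude

*Autonomous unpublished manuscript*

**Abstract:** The information energy of a density $f$ on $\mathbb R^d$ is $\int f^2$. Caţaron, Andonie and Chueh stated that its nearest neighbor estimator is asymptotically unbiased, has asymptotic zero variance, and is consistent. We give a short proof for independent observations and fixed $k$. Asymptotic unbiasedness and consistency hold for every square integrable density and every $k\ge1$, and the variance tends to zero if also $k\ge2$. The numerator $k$ must be paired with the distance to the $(k+1)$-th nearest other observation, which is the version whose limit law the original paper computes. In place of the joint limit law of two terms, we use one inequality, obtained by cutting the sample along the hyperplane that bisects two observations.

**Keywords:** information energy, nearest neighbors, nonparametric estimation, consistency, negative correlation.

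## 1 Introduction

Many learning methods depend on a numerical feature of a distribution that is known only through a sample. One such feature is Onicescu's information energy [8],

$$I=IE(f)=\int_{\mathbb R^d}f(x)^2\,dx=E[f(X)],$$

which measures how concentrated the density $f$ is. It can be estimated by averaging a nearest neighbor (kNN) density estimate over the sample. Caţaron, Andonie and Chueh [3] build a nonsymmetric dependence measure on this estimator. Their main result is its consistency [3, Theorem 6], which they deduce from asymptotic unbiasedness and asymptotic zero variance [3, Theorems 2 and 5].

For fixed $k$, the terms of the average do not concentrate. They are also unbounded and dependent. Earlier work treats the dependence in two main ways.

**Strategy I.** One shows that two terms are asymptotically independent. In [3], this is done by taking the limit of a double trinomial sum. The calculation there implicitly needs $k\ge2$ and $\int f^3<\infty$, and it passes from limit laws to moments without a domination argument. Leonenko, Pronzato and Savani [7] also use joint limit laws, for a family of estimators that contains ours up to a factor $(n-1)/n$. Their theorems give asymptotic unbiasedness for bounded $f$, and mean square consistency if also $k\ge3$ in our notation. Penrose and Yukich [9, 10] obtain asymptotic independence by coupling with Poisson processes, and then verify a higher moment bound.

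**Strategy II.** One applies the Efron–Stein inequality, using a covering of space by cones to limit the number of terms that one observation can affect. See Biau and Devroye [1] and Devroye and Györfi [5] for Shannon entropy, and Singh and Póczos [11] for other functionals under regularity conditions.

**Contributions.** A variance is nonnegative, so an upper bound on the covariance of two terms is enough. We obtain one by letting each of two observations choose its neighbors only on its own side of their bisecting hyperplane. The two sides compete for the same points, so the modified terms are negatively correlated given the two observations. The modification changes nothing unless these observations are close.

This argument needs no joint limit law, Poisson coupling, Efron–Stein inequality or covering by cones. Beyond elementary probability and integration, the whole proof uses only the Lebesgue differentiation theorem and the Hardy–Littlewood maximal inequality. It yields the three theorems of [3] for every density with $I<\infty$, with $k\ge2$ for the variance.

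Several ingredients are borrowed. Our treatment of the mean, by uniform order statistics and the maximal function, follows [1, 5]; see also [2]. Bisecting half-spaces are used in the Poisson coupling of [9]. Negative correlation of occupancy counts is classical [6], and Delattre and Fournier [4] use a form of it for two disjoint nearest neighbor balls.

Section 2 sets the notation, and Section 3 proves the three theorems. Section 4 explains how the neighbors must be counted, Section 5 examines the hypotheses, and Section 6 concludes. The three lemmas are proved in the Appendix.

## 2 Background

### 2.1 The kNN estimator of the IE

Let $X_1,X_2,\dots$ be independent, with law $\mu$ and density $f$ on $\mathbb R^d$. Write $B(x,r)$ for a closed Euclidean ball and $V_d$ for the volume of the unit ball. Fix an integer $k\ge1$ and let $n\ge2k+4$.

Let $\rho_{i,j}$ be the $j$-th smallest of the $n-1$ distances $\|X_l-X_i\|$, where $l\le n$ and $l\ne i$. These distances are almost surely positive and distinct. Put $R_i=\rho_{i,k+1}$, so that exactly $k$ other observations lie strictly inside $B(X_i,R_i)$. The estimator is

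$$\widehat{IE}_k^{(n)}=\frac1n\sum_{i=1}^nT_i,\qquad T_i=\frac{k}{nV_dR_i^d}. \tag{1}$$

The terms $T_1,\dots,T_n$ are exchangeable. We will sometimes recompute a term using fewer candidate neighbors. The factor $k/n$ is then kept unchanged, and the term is set to zero if fewer than $k+1$ candidates remain. *Removing candidates can only decrease a term.*

### 2.2 Local averages of the density

For $0<u<1$, let $r(x,u)$ be the smallest radius with $\mu(B(x,r))=u$. It exists because $r\mapsto\mu(B(x,r))$ is continuous. The average of $f$ over this ball, and the maximal function of $f$, are

$$A(x,u)=\frac{u}{V_d\,r(x,u)^d},\qquad M(x)=\sup_{r>0}\frac{\mu(B(x,r))}{V_dr^d}.$$

We use two textbook facts [12, Chapter I]. First, $\mu(B(x,r))/(V_dr^d)\to f(x)$ as $r\downarrow0$, for almost every $x$. Second, $\|M\|_2\le C_d\|f\|_2$, where $C_d$ depends only on $d$.

If the first limit holds at $x$ and $f(x)>0$, then all balls centered at $x$ have positive mass, so $r(x,u)\to0$ as $u\downarrow0$. Hence

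$$\lim_{u\downarrow0}A(X_1,u)=f(X_1)>0\quad\text{almost surely}. \tag{2}$$

The definition of $M$, the second fact and the Cauchy–Schwarz inequality give

$$A(x,u)\le M(x),\qquad E[M(X_1)]=\int fM\le C_dI. \tag{3}$$

We also record an integral, evaluated by splitting it at $v=b/a$:

$$\int_0^\infty\min(a,b/v)^2\,dv=2ab\qquad(a,b>0). \tag{4}$$

## 3 Asymptotic behavior of the estimator

We start with the exact law of one term.

**Lemma 1.** *For every Borel function $\varphi\ge0$,*

$$E[\varphi(T_1)]=E\int_0^n\varphi\!\left(\frac{kA(X_1,z/n)}{z}\right)g_n(z)\,dz,$$

*where*

$$g_n(z)=\frac{n-1}{n}\binom{n-2}{k}\Big(\frac zn\Big)^k\Big(1-\frac zn\Big)^{n-k-2}.$$

*Moreover, $g_n(z)\le z^ke^{-z/2}$ on $(0,n)$, and $g_n(z)\to z^ke^{-z}/k!$ for every $z>0$.*

**Proof:** Given in the Appendix. □

**Theorem 2** (*Asymptotic Unbiasedness*). *For every density $f$ and every $k\ge1$, we have $E[\widehat{IE}_k^{(n)}]\to I$, where $I=\infty$ is allowed. More generally, for $0<L\le\infty$,*

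$$E[\min(T_1,L)]\longrightarrow m(L):=E\int_0^\infty\min\!\left(\frac{kf(X_1)}{z},L\right)\frac{z^ke^{-z}}{k!}\,dz, \tag{5}$$

*and $m(L)\uparrow m(\infty)=I$ as $L\uparrow\infty$.*

**Proof:** Since $\int_0^\infty z^{k-1}e^{-z}dz=(k-1)!$, we have $m(\infty)=E[f(X_1)]=I$. Monotone convergence gives $m(L)\uparrow I$.

Take $\varphi(t)=\min(t,L)$ in Lemma 1. By (2), the integrand converges to the one in (5). If $L<\infty$, it is dominated by $Lz^ke^{-z/2}$. If $I<\infty$, it is dominated by $kM(X_1)z^{k-1}e^{-z/2}$, which is integrable by (3). If $L=I=\infty$, Fatou's lemma gives (5). Finally, $E[\widehat{IE}_k^{(n)}]=E[T_1]$. □

The next lemma is the bisection inequality. It involves

$$K=\frac{2^dk}{nV_d\|X_1-X_2\|^d},$$

the value that a term would take if its radius were half the distance between $X_1$ and $X_2$. Clearly $K\to0$ almost surely.

**Lemma 3.** *Let $0<L\le\infty$, $Y_i=\min(T_i,L)$ and $\bar Y=\frac1n\sum_{i=1}^nY_i$. If $E[Y_1^2]<\infty$, then*

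$$\operatorname{Var}[\bar Y]\le\frac1nE[Y_1^2]+2E[Y_1\min(Y_1,K)].$$

Theorem 2 and Lemma 3 already suffice for consistency. The variance of the untruncated estimator requires one more estimate.

**Lemma 4.** *If $I<\infty$ and $k\ge2$, then $\varepsilon_n:=\frac1nE[T_1^2]$ is finite and tends to zero.*

**Proofs of Lemmas 3 and 4:** Given in the Appendix. □

**Theorem 5** (*Asymptotic Zero Variance*). *If $I<\infty$ and $k\ge2$, then $\operatorname{Var}[\widehat{IE}_k^{(n)}]\to0$.*

**Proof:** By Lemma 4 and Lemma 3 with $L=\infty$, it remains to show that $E[T_1\min(T_1,K)]\to0$.

Let $T^\circ\le T_1$ be the first term recomputed without $X_2$. It equals $T_1$ outside the event $G=\{\|X_2-X_1\|\le R_1\}$. Exactly $k+1$ of $X_2,\dots,X_n$ lie in $B(X_1,R_1)$, so symmetry gives

$$E[T_1^2\mathbf 1_G]=\frac{k+1}{n-1}E[T_1^2]\le2(k+1)\varepsilon_n.$$

The point $X_2$ is independent of $(X_1,T^\circ)$. By Cauchy–Schwarz, the substitution $v=V_d\|y-X_1\|^d$ and (4),

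$$E[\min(T^\circ,K)\mid X_1,T^\circ]=\int f(y)\min\!\left(T^\circ,\frac{2^dk}{nV_d\|y-X_1\|^d}\right)dy\le\sqrt{\frac{cT^\circ}{n}},$$

where $c=2^{d+1}kI$. Splitting according to $G$ and applying Cauchy–Schwarz again, we obtain

$$E[T_1\min(T_1,K)]\le2(k+1)\varepsilon_n+\sqrt{\frac cn}\,E[T_1^{3/2}]\le2(k+1)\varepsilon_n+\sqrt{c\,E[T_1]\,\varepsilon_n}.$$

This tends to zero by Theorem 2 and Lemma 4. □

We now reach the main result.

**Theorem 6** (*Consistency*). *Let $f$ be any density and let $k\ge1$.*

1. *If $I<\infty$, then $E|\widehat{IE}_k^{(n)}-I|\to0$, so the estimator is consistent. If also $k\ge2$, it converges in mean square.*
2. *If $I=\infty$, then $\widehat{IE}_k^{(n)}\to\infty$ in probability.*

**Proof:** Fix $L<\infty$. By Lemma 3 and bounded convergence,

$$\operatorname{Var}[\bar Y]\le\frac{L^2}{n}+2L\,E[\min(L,K)]\to0.$$

Together with (5), this gives $E|\bar Y-m(L)|\to0$. Note that $\widehat{IE}_k^{(n)}\ge\bar Y$. If $I=\infty$, then $m(L)$ can be made arbitrarily large, which proves part 2. If $I<\infty$, then

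$$E\big|\widehat{IE}_k^{(n)}-I\big|\le E[T_1-Y_1]+E|\bar Y-m(L)|+I-m(L).$$

By (5), the right side tends to $2(I-m(L))$, and we let $L\to\infty$. Mean square convergence for $k\ge2$ follows from Theorems 2 and 5. □

## 4 The neighbor count

The text of [3] describes the radius as the distance to the $k$-th nearest data point. However, the limit density in [3, Lemma 1] is that of $kf(x)/Z$, where $Z$ has density $z^ke^{-z}/k!$. By Lemma 1 and (2), this is the limit law for the radius $\rho_{i,k+1}$. Thus (1) is the estimator to which the moment calculations of [3] apply.

The other ways of counting are covered as well. For every $j\ge2$,

$$\frac1n\sum_{i=1}^n\frac{k}{nV_d\rho_{i,j}^d}=\frac{k}{j-1}\,\widehat{IE}_{j-1}^{(n)}.$$

If $I<\infty$, this statistic converges in $L^1$ to $\frac{k}{j-1}I$, and its variance tends to zero when $j\ge3$. The limit equals $I$ only for $j=k+1$. In particular, under the literal reading $j=k\ge2$, the unbiasedness and consistency claims of [3] are false. They become true when the numerator is changed to $k-1$, in agreement with the normalization in [7].

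## 5 Examples

### 5.1 The case $k=1$

Take $k=1$ and $\varphi(t)=t^2$ in Lemma 1. By (2), the integrand is asymptotic to a positive multiple of $1/z$ as $z\downarrow0$. Hence $E[T_1^2]=\infty$ for every density. Since $\widehat{IE}_1^{(n)}\ge T_1/n$, the condition $k\ge2$ in Theorem 5 is necessary.

### 5.2 An unbounded density

Let $f(x)=\alpha x^{\alpha-1}$ on $(0,1)$. For $\frac12<\alpha\le\frac23$, we have $I=\alpha^2/(2\alpha-1)$ and $\int f^3=\infty$. Theorems 2, 5 and 6 apply, with $k\ge2$ in Theorem 5, although the variance calculation of [3] and the theorems of [7] do not.

Now let $0<\alpha<1/(k+2)$. For $0<s<1$, the first $k+2$ observations all lie in $(0,s)$ with probability $s^{\alpha(k+2)}$, and then $T_1\ge k/(2ns)$. Letting $s\downarrow0$ shows that $E[T_1]=\infty$, so the variance is undefined. Thus the hypothesis $I<\infty$ cannot simply be omitted from Theorem 5.

## 6 Conclusion

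For every square integrable density and every fixed $k\ge1$, consistency of the estimator (1) follows from the exact law of one term and a bisection inequality for two terms. For $k\ge2$, two applications of the integral (4) also give asymptotic zero variance. Like the three theorems of [3], these results concern the information energy of a density. We make no claim about the estimator of the dependence measure proposed there.

## Appendix

### Proof of Lemma 1

Given $X_1=x$, the $n-1$ distances from $x$ to the other observations are independent, with quantile function $r(x,\cdot)$. Therefore $R_1$ has the law of $r(x,U)$, where $U$ is the $(k+1)$-th smallest of $n-1$ independent uniform variables on $(0,1)$. Hence $T_1$ has the law of $kA(x,U)/(nU)$.

The order statistic $U$ has density $(n-1)\binom{n-2}{k}u^k(1-u)^{n-k-2}$, so $nU$ has density $g_n$. The limit of $g_n$ is immediate from its formula. The bound follows from $1-z/n\le e^{-z/n}$ and $n-k-2\ge n/2$. □

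### Proof of Lemma 3

Let $H_1\ni X_1$ and $H_2\ni X_2$ be the open half-spaces bounded by the perpendicular bisector of $X_1$ and $X_2$. For $i=1,2$, let $Y_i^\circ$ be $Y_i$ recomputed with the candidates $X_3,\dots,X_n$. Let $Y_i'$ be $Y_i$ recomputed with only those of these candidates that lie in $H_i$. Then $Y_i'\le Y_i^\circ\le Y_i$.

Condition on $X_1,X_2$, and let $N$ count the candidates in $H_1$. Given $N$, the two half-spaces contain independent samples of sizes $N$ and $n-2-N$, drawn from $\mu$ conditioned on $H_1$ and on $H_2$. Thus $Y_1'$ and $Y_2'$ are independent given $N$. Call their conditional means $a(N)$ and $b(N)$.

Adding a candidate cannot decrease a term, so $a$ is nondecreasing and $b$ is nonincreasing. For an independent copy $N'$ of $N$, it follows that

$$(a(N)-a(N'))\,(b(N)-b(N'))\le0.$$

Taking expectations shows that $a(N)$ and $b(N)$ have nonpositive covariance. Therefore

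$$E[Y_1'Y_2'\mid X_1,X_2]\le E[Y_1'\mid X_1,X_2]\,E[Y_2'\mid X_1,X_2]\le E[Y_1^\circ\mid X_1]\,E[Y_2^\circ\mid X_2].$$

The last step uses that $Y_1^\circ$ does not involve $X_2$, and $Y_2^\circ$ does not involve $X_1$. Since $X_1$ and $X_2$ are independent,

$$E[Y_1'Y_2']\le E[Y_1^\circ]\,E[Y_2^\circ]\le E[Y_1]\,E[Y_2]. \tag{6}$$

If both $R_1$ and $R_2$ are smaller than $\frac12\|X_1-X_2\|$, then $B(X_i,R_i)\subset H_i$, so $Y_i=Y_i'$ for $i=1,2$. Otherwise the smaller of $Y_1,Y_2$ is at most $K$, and $Y_1Y_2\le Y_i\min(Y_i,K)$, where $Y_i$ is the larger. In either case,

$$Y_1Y_2\le Y_1'Y_2'+Y_1\min(Y_1,K)+Y_2\min(Y_2,K).$$

By (6) and symmetry, $\operatorname{Cov}(Y_1,Y_2)\le2E[Y_1\min(Y_1,K)]$. The lemma now follows from

$$\operatorname{Var}[\bar Y]=\frac1n\operatorname{Var}[Y_1]+\frac{n-1}{n}\operatorname{Cov}(Y_1,Y_2).\qquad\square$$

### Proof of Lemma 4

Cauchy–Schwarz on the ball $B(x,r(x,u))$ gives $u^2\le I\,V_d\,r(x,u)^d$, that is, $A(x,u)\le I/u$. Apply Lemma 1 with $\varphi(t)=t^2$, use (3), and substitute $z=nu$:

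$$\varepsilon_n\le k^2\,E\int_0^1\min\!\big(M(X_1),I/u\big)^2\,(nu)^{k-2}e^{-nu/2}\,du.$$

Since $k\ge2$, the factor $(nu)^{k-2}e^{-nu/2}$ is bounded uniformly in $n$ and $u$, and it tends to zero for each $u>0$. By (4) and (3),

$$E\int_0^1\min\!\big(M(X_1),I/u\big)^2\,du\le2I\,E[M(X_1)]<\infty.$$

Hence $\varepsilon_n$ is finite, and it tends to zero by dominated convergence. □
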